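# Exact almost complete rates for the multivariate functional expectile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel estimation, at a fixed point and from i.i.d. data, of the norm-based conditional expectile of a response in $\mathbb R^k$ given a functional covariate. We assume a Hölder-type condition and an Orlicz-type moment bound, which may be just a second moment. For every monotone strictly convex norm we obtain an almost complete rate, expressed through the modulus of convexity of the norm and the moment bound. A trimmed kernel estimator has this rate. The untrimmed one has it, uniformly over the model, if and only if an explicit series converges. When the covariate has no atom at the point, no estimator improves, over the whole model, on the rate given by the best bandwidth.

**Résumé.** Nous étudions l'estimation à noyau, en un point et pour des données i.i.d., de l'expectile conditionnel d'une réponse vectorielle sachant une variable fonctionnelle. Pour toute norme monotone strictement convexe, sous des conditions de régularité et de moments, nous obtenons une vitesse presque complète. Pour la meilleure fenêtre, et en l'absence d'atome au point considéré, cette vitesse est optimale.

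## 1. Introduction

Expectiles, introduced by Newey and Powell [18], describe the centre and the tails of a distribution by asymmetric least squares. For a real response and a functional covariate, Mohammedi, Bouzebda and Laksaci [16] stated that the kernel estimator of the conditional expectile converges almost completely at a rate of the form
$$h_n^{a}+\sqrt{\frac{\log n}{n\phi_x(h_n)}},\tag{1}$$
where $\phi_x$ is the small ball probability. This is the rate of functional mean regression [10]. Later work covers asymptotic normality [17], nearest neighbours [2], dependent data [3] and local linear smoothing [13], again for a real response.

Several risks often have to be assessed together. For this purpose Maume-Deschamps, Rullière and Said [14] associated a multivariate expectile with a norm on $\mathbb R^k$. The extension of (1) to these expectiles is left open in [16, Section 4]. The closest work we know is [9], which obtains rates in probability for extreme $\ell_1$-expectiles with a functional covariate, under regular variation. For the related Fréchet means, upper bounds are known under a growth condition on the risk [1, 19] and for norms that are uniformly convex of power type 2 [6].

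We solve the problem for all monotone strictly convex norms, under the assumptions of Section 3. The rate is (1) when the modulus of convexity is quadratic. Otherwise it is slower, and it depends on the tails of the response. For the $\ell_q$ norm with $2<q<\infty$, $k\ge2$ and a bounded conditional moment of order $m\ge2$, it is
$$h_n^{a/(q-1)}+\Big(\frac{\log n}{n\phi_x(h_n)}\Big)^{1/(q+2(q-2)/m)}.$$
A trimmed kernel estimator attains these rates, and we characterize when trimming can be omitted. If the covariate has no atom at $x$, a matching lower bound holds for every estimator, at a law that does not depend on $n$. For $k=1$ we remove the differentiability and nondegeneracy assumptions of [16]. We also replace its moment assumption, which is insufficient as printed, by a sharp condition.

Several tools are borrowed. Deducing a variance bound from convexity is a standard idea in learning theory [7, 15]. We localize convex minimizers as in [12] and truncate in the manner of Fuk and Nagaev [11]. Lower bounds at a single law appear, for mean regression, in [4].

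Section 2 presents the model and the estimators, Section 3 the results, and Section 4 some comments. The proofs are in Section 5.

## 2. Model and estimators

Let $(X_i,Y_i)$, $i\le n$, be independent copies of a pair $(X,Y)$ in $\mathcal F\times\mathbb R^k$, where $(\mathcal F,d)$ is a semi-metric space. Fix $x\in\mathcal F$, a ball $\mathcal N_x$ centred at $x$, a version of the conditional law of $Y$ given $X$, and a nonempty compact set $I\subset(0,1)$. Write $\phi_x(h)=\mathbb P(X\in B(x,h))$, where $B(x,h)$ is the closed ball.

For vectors, $|u|$, $u_+$, $u_-$ and inequalities are understood coordinatewise. Given a norm $\|\cdot\|$ on $\mathbb R^k$, put
$$s_p(u)=p\|u_+\|^2+(1-p)\|u_-\|^2,\qquad M_p(t;x')=\mathbb E[s_p(Y-t)\mid X=x'].$$
The conditional expectile is $\theta(p;x)=\arg\min_t M_p(t;x)$.

Let $K_i=K(d(x,X_i)/h_n)$. The kernel estimator and its trimmed version are
$$\widehat\theta_n(p;x)=\arg\min_t\sum_{i=1}^nK_i\,s_p(Y_i-t),\qquad
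\widetilde\theta_n(p;x)=\arg\min_t\sum_{i=1}^nK_i\mathbf 1_{\{\|Y_i\|\le\sigma\tau_n\}}s_p(Y_i-t),$$
with $\sigma$ and $\tau_n$ specified below. Each is set to $0$ if all its weights vanish. For $k=1$, $\widehat\theta_n$ is the estimator of [16].

The norm enters through the modulus of convexity
$$\delta(\varepsilon)=\min\Big\{\tfrac12\|w+z\|^2+\tfrac12\|w-z\|^2-\|w\|^2:\ |z|\le w,\ \|w\|\le1,\ \|z\|=\varepsilon\Big\},\quad 0<\varepsilon\le1.\tag{2}$$
Put $\kappa(\varepsilon)=\delta(\varepsilon)/\varepsilon^2$. Rescaling $(w,z)$ shows that $\kappa$ is nondecreasing, and taking $z=w$ shows that $\kappa\le1$.

The tails enter through $\Psi(u)=u^2e^{g(u)}$. Here $g:[0,\infty)\to[0,\infty]$ is nondecreasing and vanishes on $[0,1]$. On $[1,\infty)$ it is either convex, or finite and concave. For $u>1$, the choices $g(u)=(m-2)\log u$, $g(u)=u^\gamma-1$ and $g(u)=\infty$ describe respectively a moment of order $m\ge2$, Weibull tails with $\gamma>0$, and a bounded response.

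## 3. Asymptotic properties of the estimators

Fix $a,L,\sigma>0$. We use the following assumptions.

**(A0)** The norm is monotone, that is, $|u|\le|v|$ implies $\|u\|\le\|v\|$. Moreover $\delta>0$ on $(0,1]$, which holds for every strictly convex norm.

**(A1)** $\phi_x(h)>0$ for all $h>0$.

**(A2)** For all $p\in I$, $x'\in\mathcal N_x$ and $t\in\mathbb R^k$, with $\theta=\theta(p;x)$,
$$M_p(\theta;x')-M_p(t;x')\le L\,d^a(x,x')\big\{\|t-\theta\|+d^a(x,x')\big\}.$$

**(A3)** $\mathbb E[\Psi(\|Y\|/\sigma)\mid X=x']\le1$ for all $x'\in\mathcal N_x$.

**(A4)** $K$ is measurable and $c_K\mathbf 1_{[0,1]}\le K\le C_K\mathbf 1_{[0,1]}$ for some $c_K,C_K>0$.

**(A5)** $h_n\to0$, and $N_n:=n\phi_x(h_n)$ satisfies $N_n/\log n\to\infty$.

Define
$$r(\varepsilon)=\sup\{u\ge1:\Psi(u)\le1/\kappa(\varepsilon)\},\qquad\beta(\varepsilon)=\frac{\delta(\varepsilon)}{\varepsilon},\qquad\Lambda(\varepsilon)=\frac{\delta(\varepsilon)}{r(\varepsilon)^2}.$$
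Both $\beta(\varepsilon)/\varepsilon$ and $\Lambda(\varepsilon)/\varepsilon^2$ are nondecreasing and at most $1$. Let $\beta^{\leftarrow}(u)=\inf\{\varepsilon\in(0,1]:\beta(\varepsilon)\ge u\}$, with $\inf\emptyset=1$, and define $\Lambda^\leftarrow$ likewise. The rates are
$$\varepsilon_n(h)=\beta^{\leftarrow}(h^a)+\Lambda^{\leftarrow}\Big(\frac{\log n}{n\phi_x(h)}\Big),\qquad\varepsilon_n=\varepsilon_n(h_n),\qquad\varepsilon_n^*=\inf_{h>0}\varepsilon_n(h).$$
Under our assumptions $\varepsilon_n$ and $\varepsilon_n^*$ tend to $0$, and all series below start at a sufficiently large index. The trimming level is $\tau_n=N_n\beta(\varepsilon_n)/\log n$.

Let $\mathcal P$ be the set of models satisfying (A2) and (A3), the law of $X$ being fixed. We write $Z_n=O(\varepsilon_n)$ *almost completely, uniformly over $\mathcal P$*, if $\sum_n\sup_{\mathbb P\in\mathcal P}\mathbb P(Z_n>C\varepsilon_n)<\infty$ for some $C$.

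**Theorem 1.** *Assume (A0)–(A5).*

*(i) Almost completely, uniformly over $\mathcal P$,*
$$\sup_{p\in I}\|\widetilde\theta_n(p;x)-\theta(p;x)\|=O(\varepsilon_n).$$

*(ii) The same statement holds for $\widehat\theta_n$ if and only if, for some $C_*\ge1$,*
$$\sum_n\frac{N_n}{\Psi\big(N_n\beta(C_*\varepsilon_n)\big)}<\infty.\tag{T}$$

Any bandwidth with $\varepsilon_n\le2\varepsilon_n^*$ satisfies (A5), so the rate $\varepsilon_n^*$ is attained. The next theorem shows that it is optimal.

**Theorem 2.** *Assume (A0), (A1) and $\phi_x(0)=0$, and let $I=\{p\}$. There is $c>0$ such that, for every sequence of estimators $(\check\theta_n)$, some $\mathbb P\in\mathcal P$ satisfies*
$$\sum_n\mathbb P\big(\|\check\theta_n-\theta(p;x)\|>c\,\varepsilon_n^*\big)=\infty.$$

**Corollary 3.** *Assume (A0)–(A5) and put $u_n=\log n/N_n$.*

*(a) If $\inf\kappa>0$, then $\varepsilon_n\asymp h_n^a+\sqrt{u_n}$. This covers $k=1$, the $\ell_q$ norms with $1<q\le2$, and $\|u\|^2=|u|^\top\Sigma|u|$ with $\Sigma$ positive definite and entrywise nonnegative.*

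*(b) If $\inf\kappa=0$, then in the setting of Theorem 2 no estimator has the almost complete rate (1) at every $\mathbb P\in\mathcal P$, when $h_n$ minimizes (1) up to a constant factor.*

*(c) For the $\ell_q$ norm with $2<q<\infty$ and $k\ge2$, we have $\varepsilon_n\asymp h_n^{a/(q-1)}+v_n$, where*
$$v_n=\begin{cases}u_n^{1/(q+2(q-2)/m)}&\text{for a moment of order }m\ge2,\\ \big(u_n\log^{2/\gamma}(1/u_n)\big)^{1/q}&\text{for Weibull tails of order }\gamma,\\ u_n^{1/q}&\text{for a bounded response.}\end{cases}$$

**Remark 4.** Let $k=1$. Then $\partial_tM_p=2(1-p)G_1-2pG_2$, where $G_1(t;x')=\mathbb E[(Y-t)_-\mid X=x']$ and $G_2(t;x')=\mathbb E[(Y-t)_+\mid X=x']$. In [16], $G_i$ is Hölder of order $a_i$ in $x'$. By convexity of $M_p$, this implies (A2) with $a=\min(a_1,a_2)$, which is how we read the bias exponent of [16].

Bernstein's condition $\mathbb E[|Y|^m\mid X=x']\le C^mm!$ for all $m$ gives (A3) with $g(u)=(u-1)_+$. Condition (T) is then automatic, since $\tau_n\to\infty$ by (8) below. Hence $\widehat\theta_n$ has the rate (1), uniformly in $p\in I$. For $\widetilde\theta_n$ a bounded second moment suffices.

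## 4. Some comments

### Remarks on the hypotheses

Assumption (A0) is needed for a convex score with unique minimizers. Suppose that $s_p$ is convex, and let $u\ge0$ with $u_j=0$. The function $t\mapsto s_p(u+te_j)$ has left derivative $0$ at $0$, so it is nondecreasing on $[0,\infty)$. Thus $u\mapsto\|\,|u|\,\|$ is a monotone norm with the same score. If $\delta(\varepsilon)=0$ for some $\varepsilon$, Lemma 7(b) gives a two-point law with several expectiles. This happens for $\ell_1$ and $\ell_\infty$ when $k\ge2$, and our theorems do not cover these two norms.

Assumption (A2) says that $\theta(p;x)$ nearly minimizes the risk at nearby points. It requires no density and no differentiability.

Finiteness of all moments, as assumed in [16], cannot replace (T). Take $X$ uniform on $[0,1]$, $x=0$, $K=\mathbf 1_{[0,1]}$, $h_n=(\log n)^2/n$ and $p=1/2$. Let $Y$ be real, symmetric and independent of $X$, with $|Y|$ lognormal. With probability tending to one, $\widehat\theta_n$ averages between $1$ and $2(\log n)^2$ responses. Lévy's inequality for symmetric summands gives, for every $C$ and large $n$,
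$$\mathbb P\big(|\widehat\theta_n|>C(\log n)^{-1/2}\big)\ge\tfrac14\mathbb P\big(|Y|>2C(\log n)^{3/2}\big)=e^{-O((\log\log n)^2)}.$$
This is not summable.

### Remarks on the multivariate expectile regression

The least favourable laws explain why the tails affect the rate. Most of their mass lies on two points, whose risk is almost flat in one direction. In that direction the expectile is decided by a fraction of order $\kappa(\varepsilon)$ of the observations, and (A3) allows these to lie at distance $r(\varepsilon)$. In dimension one $\kappa\equiv1$, and the effect disappears.

As an example, let $\phi_x(h)\asymp h^\nu$ with $\nu>0$. In the first case of Corollary 3(c),
$$\varepsilon_n^*\asymp(\log n/n)^{1/\{q+2(q-2)/m+(q-1)\nu/a\}}.$$

### Perspectives

The best bandwidth and the trimming level depend on $a$, $\sigma$, $\Psi$ and $\phi_x$, and we do not study their selection from the data. Function-valued responses would need another argument, since our proof uses a finite-dimensional net.

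## 5. Proofs

Let $p_0=\min_{p\in I}\min(p,1-p)$. The positive constants $c,C$ may change from line to line. They do not depend on $n$, $\varepsilon$, the parameter $A$ below, or the model in $\mathcal P$. Once $\varepsilon$ is fixed, we write $\delta,\kappa,r,\beta$ for the values at $\varepsilon$.

If $r<u'\le u$, then $e^{-g(u)}\le e^{-g(u')}<\kappa u'^2$. Letting $u'\downarrow r$ gives
$$e^{-g(u)}\le\kappa r^2\ \ (u>r),\qquad\text{hence}\qquad\mathbb E\big[\|Y\|^2\mathbf 1_{\{\|Y\|>r\}}\big]\le\kappa r^2\ \text{ if }\ \mathbb E\Psi(\|Y\|)\le1.\tag{3}$$

### Convexity of the score

By monotonicity of the norm, $\rho=s_p^{1/2}$ is sublinear and $\rho(u)\le\|u\|$. In particular $\rho$ is $1$-Lipschitz. The inequality
$$p\xi^2+(1-p)\xi'^2\ge p(1-p)(\xi+\xi')^2\tag{4}$$
gives $\rho(u)\ge p_0\|u\|$. Put $\Gamma(u,v)=\frac12s_p(u)+\frac12s_p(v)-s_p(\frac{u+v}2)$.

**Lemma 5.** *If $u\ne v$ and $\|u\|,\|v\|\le W$, then*
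$$\Gamma(u,v)\ge\tfrac14(\rho(u)-\rho(v))^2,\qquad\Gamma(u,v)\ge\frac{p_0}{16}\|u-v\|^2\,\kappa\Big(\frac{\|u-v\|}{4W}\Big).$$

*Proof.* The first bound follows from $\rho(\frac{u+v}2)\le\frac12(\rho(u)+\rho(v))$.

For the second, note that $(u+v)_\pm\le u_\pm+v_\pm$. Hence $\Gamma(u,v)\ge p\Delta_++(1-p)\Delta_-$, where $\Delta_\pm\ge0$ is the expression minimized in (2), evaluated at $w=(u_\pm+v_\pm)/2$ and $z=(u_\pm-v_\pm)/2$. Here $|z|\le w$ and $\|w\|\le W$. For one of the two signs, $\|z\|\ge\|u-v\|/4$. For that sign, homogeneity gives $\Delta_\pm\ge\|z\|^2\kappa(\|z\|/W)$. ∎

Thus $s_p$ is strictly convex and coercive, and the minimizers of Section 2 exist and are unique. If $\mathbb E\|Y\|^2\le1$, the expectile $\theta$ of $Y$ satisfies $\|\theta\|\le2/p_0$. Indeed $\rho(-\theta)\le\rho(Y-\theta)+\|Y\|$, and $\mathbb Es_p(Y-\theta)\le\mathbb Es_p(Y)\le1$.

**Lemma 6.** *Let $\mathbb E\Psi(\|Y\|)\le1$, $p\in I$ and $M(t)=\mathbb Es_p(Y-t)$. Suppose that $\|\theta\|\le2/p_0$ and*
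$$M(\theta)-M(t)\le L\beta(\varepsilon)(\|t-\theta\|+\varepsilon)\quad\text{for all }t.\tag{5}$$
*There is $A_0=A_0(p_0,L)$ with the following property. If $A_0\le A\le1/\varepsilon$ and $\|v\|=A\varepsilon$, then $f(y)=s_p(y-\theta-v)-s_p(y-\theta)$ satisfies*
$$|f(y)|\le CA\varepsilon\max(1,\|y\|),\qquad\mathbb Ef(Y)\ge cA^2\delta,\qquad\mathbb Ef(Y)^2\le Cr^2\,\mathbb Ef(Y).\tag{6}$$
*In particular, if $A_0\varepsilon\le1$, the minimizer of $M$ lies within $A_0\varepsilon$ of $\theta$.*

*Proof.* Let $\bar\Gamma=\mathbb E\Gamma(Y-\theta,Y-\theta-v)$ and $W=3+2/p_0$. Since $\mathbb P(\|Y\|\le2)\ge3/4$, Lemma 5 gives $\bar\Gamma\ge cA^2\delta$ for $A\ge4W$. By (5), for $A_0$ large,
$$\mathbb Ef(Y)=2\bar\Gamma+2\{M(\theta+v/2)-M(\theta)\}\ge2\bar\Gamma-L(A+2)\delta\ge\bar\Gamma.$$

Put $\xi(y)=|\rho(y-\theta-v)-\rho(y-\theta)|\le A\varepsilon$. Factoring the difference of squares gives $|f(y)|\le C\xi(y)\max(1,\|y\|)$. Lemma 5 gives $\mathbb E\xi(Y)^2\le4\bar\Gamma$. Splitting at $\|Y\|=r$ and using (3),
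$$\mathbb Ef(Y)^2\le C\big(r^2\bar\Gamma+A^2\varepsilon^2\kappa r^2\big)\le Cr^2\bar\Gamma.$$
This proves (6). Finally, a convex function that is larger on a sphere than at its centre has all its minimizers inside the sphere. ∎

### Proof of Theorem 1: the upper bounds

Dividing $Y$ by $\sigma$ only changes $L$, so let $\sigma=1$. Take $\varepsilon=\varepsilon_n$ for (i), and $\varepsilon=C_*\varepsilon_n$ for the sufficiency of (T). Put $N=N_n$, $T=N\beta$ and $\tau=T/\log n$, and let $n$ be large. Since $\varepsilon$ exceeds both terms defining $\varepsilon_n$,
$$h_n^a\le\beta\le\varepsilon,\qquad N\delta\ge r^2\log n.\tag{7}$$
It follows that
$$r<r^2/\varepsilon\le\tau\le n,\qquad N\kappa r^2\le\tau^2\log n.\tag{8}$$
By (3) and (8), for $x'\in\mathcal N_x$,
$$\mathbb E\big[\|Y\|\mathbf 1_{\{\|Y\|>\tau\}}\mid X=x'\big]\le\kappa r^2/\tau\le\beta.\tag{9}$$

*Step 1: the trimmed criterion.* The law $Q(\cdot)=\mathbb E[K_1\mathbf 1_{\{Y_1\in\cdot\}}]/\mathbb EK_1$ is a mixture of conditional laws at points of $B(x,h_n)$. By (A2), (A3) and (7), Lemma 6 applies to $Q$ with $\theta=\theta(p;x)$.

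Fix a large constant $A$. For $p\in I$ and $\|v\|=A\varepsilon$, put
$$\mathcal E=\int f\,dQ,\qquad\tilde f(y)=f(y)\mathbf 1_{\{\|y\|\le\tau\}},\qquad S=\sum_{i=1}^nK_i\tilde f(Y_i).$$
By (6) and (9), $\int|f-\tilde f|\,dQ\le CA\delta\le\mathcal E/2$. Therefore
$$\mathbb ES\ge c_KN\mathcal E/2,\qquad\operatorname{Var}S\le CNr^2\mathcal E,\qquad|K_i\tilde f(Y_i)|\le CA\varepsilon\tau=CAN\delta/\log n.$$
Bernstein's inequality, (6) and (7) give
$$\mathbb P(S\le c_KN\mathcal E/4)\le\exp\Big(-\frac{cN\mathcal E}{r^2+AN\delta/\log n}\Big)\le n^{-cA}.$$

The set of triples $(p,\theta(p;x),v)$ lies in a fixed bounded subset of $\mathbb R^{2k+1}$. It therefore contains an $n^{-3}$-net of itself with at most $Cn^{6k+3}$ points. For each $y$, $\tilde f(y)$ is a Lipschitz function of the triple, with constant $C\tau^2\le Cn^2$. Passing to the nearest net point changes $S$ by at most $C\le CN\delta$. For $A$ large we conclude that, with probability at least $1-Cn^{-2}$,
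$$S\ge cA^2N\delta\quad\text{for all }p\in I\text{ and all }\|v\|=A\varepsilon.\tag{10}$$
Now $S$ is the increment of the convex trimmed criterion from $\theta(p;x)$ to $\theta(p;x)+v$. So (10) places its minimizer within $A\varepsilon$ of $\theta(p;x)$ for all $p\in I$. This proves (i).

*Step 2: the large responses.* Assume (T), so that $\pi=N/\Psi(T)$ is summable in $n$ and eventually less than $1$. Let
$$U=\sum_{i=1}^n\|Y_i\|\,\mathbf 1_{\{X_i\in B(x,h_n),\ \|Y_i\|>\tau\}},$$
and let $U'$ be the same sum restricted to $\|Y_i\|\le T$. By Markov's inequality, $\mathbb P(U\ne U')\le\pi$.

Put $b=\min(\log n,\frac12\log\frac1\pi)$ and $\lambda=b/T\le1/\tau$. The function $\lambda u-g(u)$ attains its maximum over $[\tau,T]$ at an endpoint. If $g$ is concave, this is because the function is convex. If $g$ is convex and not identically zero, the function is nonincreasing there for large $n$, because $\tau\to\infty$ and $\lambda\to0$. By (3) and (8), for $\tau\le u\le T$,
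$$e^{\lambda u-g(u)}\le\max\Big(e\kappa r^2,\ \frac{e^b\pi T^2}N\Big)\le\frac{T^2}N\max\Big(\frac e{\log n},\ e^{-b}\Big)\le\frac{eT^2}{Nb}.$$
Using $e^{\lambda u}-1\le\lambda u+\frac12\lambda^2u^2e^{\lambda u}$, (9) and (A3), we get
$$\log\mathbb Ee^{\lambda U'}\le\lambda N\beta+\frac{e\lambda^2T^2}{2b}\le3b.$$
Hence $\mathbb P(U>5T)\le\pi+e^{-2b}\le2\pi+n^{-2}$.

On $\{U\le5T\}$, (6) gives $\sum_iK_i|f-\tilde f|(Y_i)\le CA\varepsilon T=CAN\delta$ for all $p$ and $v$. For $A$ large this is smaller than the bound in (10). The untrimmed criterion then has a positive increment on the whole sphere, which proves that (T) is sufficient. ∎

### Least favourable laws

Fix $p\in I$ and $\varepsilon\le p_0$. Let $(w,z)$ attain the minimum in (2), and put $\omega=z/\varepsilon$. For $R\ge1$ define
$$y_1=R\{(1-p)\omega_+-p\,\omega_-\},\qquad y_2=y_1-R\omega,\qquad\psi_j(t)=s_p(y_j-t)-s_p(y_j).$$
Then $\|y_j\|\le R$, and $\psi_j$ is $6R$-Lipschitz on $\{\|t\|\le2\}$. Put $\mu=2p(1-p)(\|\omega_+\|^2+\|\omega_-\|^2)\ge p(1-p)$.

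**Lemma 7.** *(a) We have $\psi_1+\psi_2\ge0$ on $\mathbb R^k$. For $|\lambda|\le1$,*
$$\psi_1(\lambda z)\le-\mu R\lambda\varepsilon+\varepsilon^2,\qquad\psi_2(\lambda z)\le\mu R\lambda\varepsilon+\varepsilon^2.$$

*(b) Let $\alpha,\alpha'>0$ be such that $\lambda=(\alpha-\alpha')/(\alpha+\alpha')$ satisfies $|\lambda|\le1/2$. Then*
$$F(t)=\frac\alpha p\,s_p(w-t)+\frac{\alpha'}{1-p}\,s_p(-w-t)$$
*is minimal at $\lambda w$, and $F(\lambda w\pm z/2)-F(\lambda w)\le(\alpha+\alpha')\delta$. This part does not require $\delta>0$.*

*Proof.* (a) With $u=y_1-t$ and $u'=y_2-t$, we have $R\omega_+\le u_++u'_-$ and $R\omega_-\le u'_++u_-$. By (4), $s_p(u)+s_p(u')\ge\mu R^2/2$, and direct computation shows equality at $t=0$. Since $\varepsilon\le p_0$, subtracting $\lambda z$ reverses no sign in $y_1$ or $y_2$. Expanding the squares gives $\psi_1(\lambda z)=-\mu R\lambda\varepsilon+\lambda^2s_p(z)$ and $\psi_2(\lambda z)=\mu R\lambda\varepsilon+\lambda^2s_p(-z)$.

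(b) Since $(w-t)_++(w+t)_+\ge2w$,
$$F(t)\ge\alpha\|(w-t)_+\|^2+\alpha'\|(w+t)_+\|^2\ge\frac{4\alpha\alpha'}{\alpha+\alpha'}\|w\|^2=F(\lambda w).$$
The vectors $(1\pm\lambda)w\pm z/2$ are nonnegative. Since $2(1\pm\lambda)\ge1$, convexity gives
$$\|(1\pm\lambda)w\pm z/2\|^2-\|(1\pm\lambda)w\|^2\le\tfrac12(1\pm\lambda)\big(\|w\pm z\|^2-\|w\|^2\big).$$
Add these two bounds with weights $\alpha'$ and $\alpha$, and use $\alpha'(1+\lambda)=\alpha(1-\lambda)\le\alpha+\alpha'$. The same argument applies to $-z$. ∎

For $\eta\in[0,1]$ and $|\chi|\le1$, let $Q(R,\eta,\chi)$ be the law giving the masses
$$(1-\eta)(1-p),\qquad(1-\eta)p,\qquad\eta(1+\chi)/2,\qquad\eta(1-\chi)/2$$
to $w,-w,y_1,y_2$ respectively. By Lemma 7, the expectile of $Q(R,\eta,0)$ is $0$.

### Proof of Theorem 1: necessity of (T)

We use responses independent of $X$, so (A2) holds for every $L$. By scaling we may take $\sigma=4$. Suppose that $\sum_n\sup_{\mathcal P}\mathbb P(\|\widehat\theta_n-\theta\|>C_0\varepsilon_n)<\infty$ at some level $p\in I$. For large constants $C_1,C_2$, put $N=N_n$ and
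$$\varepsilon=C_1\varepsilon_n,\qquad R=C_2N\beta(\varepsilon),\qquad\eta=\min\{1/(4N),\ 1/(2\Psi(R))\}.$$
By (8), $R\to\infty$. Indices with $\Psi(R)=\infty$ can be ignored. Let $Y$ have the law $Q(R,\eta,0)$, which satisfies (A3).

With probability at least $1/2$, the number $J$ of covariates in $B(x,h_n)$ lies in $[N/2,2N]$. Given such covariates, consider the event that one of these $J$ responses is $y_1$ and the others are $\pm w$. Its probability is $J(\eta/2)(1-\eta)^{J-1}\ge N\eta/8$.

Condition also on this event and on the index $i_0$ of the response $y_1$. Up to an additive constant, the criterion is $F+K_{i_0}\psi_1$, with
$$\alpha=p\sum_iK_i\mathbf 1_{\{Y_i=w\}},\qquad\alpha'=(1-p)\sum_iK_i\mathbf 1_{\{Y_i=-w\}}.$$
Here $\alpha+\alpha'\asymp N$, and $\alpha-\alpha'$ is centred with variance at most $CN$. So with conditional probability at least $1/2$ we have $|\lambda|\le CN^{-1/2}$, which is $o(\varepsilon)$ by (7).

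Compare the criterion at $\widehat\theta_n$ and at $\lambda w+z/2$. Since $R\varepsilon=C_2N\delta$, Lemma 7 gives, for $C_2$ large,
$$\psi_1(\widehat\theta_n)\le CN\delta-\mu R\varepsilon/2+o(R\varepsilon)\le-\mu R\varepsilon/4.$$
The Lipschitz bound on $\psi_1$ then gives $\|\widehat\theta_n\|\ge\mu\varepsilon/24$, which exceeds $C_0\varepsilon_n$ for $C_1$ large.

This happens with probability at least $N\eta/32$. Hence $\sum_n\min\{1,N/\Psi(R)\}<\infty$. As $R\le N\beta(C_1C_2\varepsilon_n)$, condition (T) follows. ∎

### Proof of Theorem 2

**Lemma 8.** *For all small $\varepsilon$ there are laws $Q_\zeta$, $|\zeta|\le1$, with risks $M_\zeta(t)=\int s_p(y-t)\,Q_\zeta(dy)$ and expectiles $\theta_\zeta$, such that:*

*(a) $\int\Psi(\|y+t\|/4)\,Q_\zeta(dy)\le1$ whenever $\|t\|\le1$;*

*(b) the Kullback–Leibler divergence satisfies $\mathrm{KL}(Q_\zeta,Q_{-\zeta})\le C\Lambda(\varepsilon)$;*

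*(c) $\|\theta_{\pm1}\|\le C\varepsilon$ and $\|\theta_1-\theta_{-1}\|\ge c\varepsilon$;*

*(d) $M_\zeta(\theta_\iota)-M_\zeta(t)\le C|\zeta-\iota|\,\beta(\varepsilon)\|t-\theta_\iota\|$ for $\iota=\pm1$ and all $t$.*

*Proof.* Take $Q_\zeta=Q(r,\eta,\zeta\chi)$ with $\eta=\kappa/2$ and $\chi=8\varepsilon/(\mu r)\le1/2$. The integral in (a) is at most $\Psi(1/2)+\eta\Psi(r/2)\le3/4$. By convexity of the divergence, $\mathrm{KL}(Q_\zeta,Q_{-\zeta})\le C\eta\chi^2\le C\Lambda(\varepsilon)$, which is (b).

Let $F$ correspond to $\alpha=\alpha'=p(1-p)$, and put $D=\frac12\eta\chi(\psi_2-\psi_1)$. Then $D(0)=0$, and $D$ is $C\beta$-Lipschitz on $\{\|t\|\le2\}$. By Lemma 7,
$$M_\zeta(t)-M_\zeta(0)=(1-\eta)\{F(t)-F(0)\}+\tfrac\eta2(\psi_1+\psi_2)(t)-\zeta D(t)\ge-\zeta D(t).\tag{11}$$
Thus $M_\zeta(0)-M_\zeta(t)\le C\beta\|t\|$ near $0$, and by convexity for all $t$. Lemma 6, applied to $Y/4$ with $\theta=0$, gives $\|\theta_{\pm1}\|\le C\varepsilon\le1$.

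Lemma 7 also gives
$$M_{\pm1}(\pm z/2)-M_{\pm1}(0)\le\delta/2+\eta\varepsilon^2-\eta\chi\mu r\varepsilon/2=-\delta.$$
With (11), this forces $D(\theta_1)\ge\delta$ and $D(\theta_{-1})\le-\delta$. Hence $2\delta\le C\beta\|\theta_1-\theta_{-1}\|$, which proves (c).

Finally, $M_\zeta-M_\iota+(\zeta-\iota)D$ is constant and $\theta_\iota$ minimizes $M_\iota$. This gives (d) for $\|t-\theta_\iota\|\le1$, and convexity extends it to all $t$. ∎

We now prove the theorem. Multiplying $Y$ by $\lambda\le1$ turns a model with constants $(L,\sigma)$ into one with constants $(\lambda L,\lambda\sigma)$. It therefore suffices to treat $\sigma=4$ and one large value of $L$. We use the Bretagnolle–Huber inequality [20, Lemma 2.6]: for any laws $P,P'$ and any event $E$,
$$P(E)+P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(P,P')}.\tag{12}$$

*Step 1: calibration.* The sequence $\varepsilon_n^*$ is positive, nonincreasing for $n\ge3$, and tends to $0$. For large $n$, put $\varepsilon'=\varepsilon_n^*/3$ and define $h$ by $h^a=\beta(\varepsilon')$. Then $\beta^\leftarrow(h^a)\le\varepsilon'$, so the second term of $\varepsilon_n(h)$ is at least $2\varepsilon'$. Hence $n\phi_x(h)\Lambda(\varepsilon')\le\log n$.

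Apply Lemma 8 with $\varepsilon=c_1\varepsilon'$, where $c_1\le1$. Since $\Lambda(\varepsilon)\le c_1^2\Lambda(\varepsilon')$, we can fix $c_1$ and then $c_2>0$, both independent of $n$, such that for all $\zeta$
$$2n\phi_x(h)\,\mathrm{KL}(Q_\zeta,Q_{-\zeta})\le\tfrac12\log n,\qquad\|\theta_1-\theta_{-1}\|>4c_2\varepsilon_n^*.\tag{13}$$

*Step 2: construction of the model.* Write $d=d(x,x')$. Start with $t_0=0$, $n_0=32$ and $H_1=\infty$. At stage $j\ge1$ we are given $t_{j-1}$, $n_{j-1}$, $H_j$ and the conditional laws on $\{d>H_j\}$. Choose $n=n_j\ge2n_{j-1}$ so large that the objects of Step 1 satisfy
$$h<H_j,\qquad\|\theta_{\pm1}\|\le2^{-j}\min\{1,\ H_j^{2a},\ c_2\varepsilon^*_{n_{j-1}}\}.\tag{14}$$
Complete the model in two ways, $\mathbb P^+$ and $\mathbb P^-$. On $\{d\le H_j\}$, give $Y-t_{j-1}$ the conditional law $Q_\zeta$ with $\zeta=\pm(1-d^a/h^a)_+$. Put $t^\pm=t_{j-1}+\theta_{\pm1}$.

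The two models agree outside $B(x,h)$. By (12) and (13), for every sample size $n'\in[n,2n)$,
$$\sum_\pm\mathbb P^\pm\big(\|\check\theta_{n'}-t^\pm\|>2c_2\varepsilon_n^*\big)\ge\tfrac12n^{-1/2}.$$
Sum over $n'$. For one of the two signs, whose model and point we call $\mathbb P_j$ and $t_j$,
$$\sum_{n_j\le n'<2n_j}\mathbb P_j\big(\|\check\theta_{n'}-t_j\|>2c_2\varepsilon^*_{n_j}\big)\ge\sqrt{n_j}/4\ge2.\tag{15}$$
Since $\phi_x(0)=0$, we can choose $0<H_{j+1}<\min(1,H_j)/2$ with $2n_j^2\phi_x(H_{j+1})\le1$. Keep the conditional laws of $\mathbb P_j$ on $\{d>H_{j+1}\}$, and go to the next stage.

By (14), the points $t_j$ stay in the unit ball and converge to a point $t_\infty$, with
$$\|t_\infty-t_j\|\le\min\{1,\ H_{j+1}^{2a},\ c_2\varepsilon^*_{n_j}\}.\tag{16}$$
Set $Y=t_\infty$ on $\{d=0\}$. This defines a model $\mathbb P$ with $\theta(p;x)=t_\infty$.

*Step 3: verification.* Assumption (A3) follows from Lemma 8(a), and both (A2) and (A3) are trivial on $\{d=0\}$. Let $H_{j+1}<d\le H_j$, and let $\iota$ be the sign chosen at stage $j$. Then $|\zeta-\iota|\le d^a/h^a$ and $\beta(\varepsilon)\le h^a$. Lemma 8(d) gives
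$$M_p(t_j;x')-M_p(t;x')\le Cd^a\|t-t_j\|\quad\text{for all }t.$$
By (A3), $M_p(\cdot\,;x')$ is $C$-Lipschitz on the unit ball. By (16), $\|t_\infty-t_j\|\le\min(1,d^{2a})\le d^a$. Replacing $t_j$ by $t_\infty$ therefore yields (A2), with $L$ depending only on $p$. Thus $\mathbb P\in\mathcal P$.

For $n'<2n_j$, the laws of the sample under $\mathbb P$ and $\mathbb P_j$ differ in total variation by at most $2n_j\phi_x(H_{j+1})\le1/n_j$. From (15), (16) and $\varepsilon_{n'}^*\le\varepsilon^*_{n_j}$, we get
$$\sum_{n_j\le n'<2n_j}\mathbb P\big(\|\check\theta_{n'}-t_\infty\|>c_2\varepsilon^*_{n'}\big)\ge1.$$
These blocks of indices are disjoint, so the series diverges. ∎

### Proof of Corollary 3

(a) If $\inf\kappa>0$, then $r$ is bounded, $\beta(\varepsilon)\asymp\varepsilon$ and $\Lambda(\varepsilon)\asymp\varepsilon^2$. For the norm defined by $\Sigma$, which includes the case $k=1$, the expression in (2) equals $z^\top\Sigma z\ge c\|z\|^2$. For $\ell_q$ with $1<q\le2$, it is at least $(q-1)\|z\|^2$ by [5].

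(b) Choose $h$ with $\varepsilon:=\varepsilon_n(h)\le2\varepsilon_n^*$. As in (7),
$$h^a+\sqrt{\frac{\log n}{n\phi_x(h)}}\le2\varepsilon\sqrt{\kappa(\varepsilon)}=o(\varepsilon_n^*).$$
The claim follows from Theorem 2.

(c) Taking $w=(1/2,\varepsilon,0,\dots)$ and $z=(0,\varepsilon,0,\dots)$ gives $\delta(\varepsilon)\le C\varepsilon^q$ for $\varepsilon\le1/2$.

Conversely, let $(w,z)$ be admissible in (2). Put $b_\pm=\|w\pm z\|\le2$ and $\bar b=(b_++b_-)/2\ge\|w\|$. Clarkson's inequality [8] states that $\|w\|^q+\|z\|^q\le\frac12(b_+^q+b_-^q)$. By Taylor's formula,
$$\varepsilon^q\le\Big(\frac{b_+^q+b_-^q}2-\bar b^{\,q}\Big)+\big(\bar b^{\,q}-\|w\|^q\big)\le C\Big\{\frac{(b_+-b_-)^2}4+\bar b^{\,2}-\|w\|^2\Big\}.$$
The term in braces is the expression in (2). Hence $\delta(\varepsilon)\asymp\varepsilon^q$.

In the three cases of the statement, $r(\varepsilon)$ is of order $\varepsilon^{-(q-2)/m}$, $\log^{1/\gamma}(1/\varepsilon)$ and $1$ respectively. Inverting $\beta$ and $\Lambda$ completes the proof. ∎
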